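\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dz}{\operatorname{dz}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\lo}{\underline{l}}
\newcommand{\hi}{\overline{l}}
\newcommand{\kp}{k^{\mathrm{P}}}
\newcommand{\ki}{k^{\mathrm{I}}}
\newcommand{\ka}{k^{\mathrm{A}}}
\newcommand{\kc}{k^{\mathrm{C}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the Limits of Model-Free Control in Capacity-Limited Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ stable first-order agents that compete for a limited resource through an unknown nonlinear interconnection. Anti-windup PI control is known to minimize two particular norms of the stationary errors in such networks. We determine what can be guaranteed for an arbitrary absolute norm, assuming that the agents' time constants and resource weights are known and that no agent is oversupplied when all inputs are minimal. We give an exact formula for the smallest worst-case ratio between equilibrium cost and optimal cost that a time-invariant controller can guarantee. With errors measured as unmet demand, the ratio is one precisely when the unit ball is the sum of a box and an $l_1$-ball. For every symmetric norm, the optimal ratio is attained by PI controllers that share one scalar signal and converge globally on every network in the class. For other absolute norms these controllers lose at most a factor two. For the Euclidean norm the optimal ratio is asymptotically $n^{1/4}/\sqrt2$, against $\sqrt n$ without communication, and no algorithm improves it by a fixed factor using $\exp(o(\sqrt n))$ steady-state experiments.
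\end{abstract}

\section{Introduction}
This paper concerns networks in which many agents draw on a resource that is sometimes insufficient. District heating on a cold day is a typical case. A shortage cannot then be avoided, and the task of the controller is to distribute it well.

The difficulty is that the network is rarely known. An agent that reduces its consumption may release capacity to an agent in need, or it may help nobody. Feedback optimization normally resolves this through the steady-state sensitivity of the plant \cite{hauswirth}. Model-free variants replace the sensitivity by exploration \cite{he}, and suboptimality bounds are available when it is replaced by its diagonal \cite{wang}. For flow networks, a controller built from the input matrix minimizes a particular quadratic cost \cite{bauso}.

For competing agents, some costs can be minimized with neither a model nor exploration. When the interconnection is an M-matrix, decentralized anti-windup PI control minimizes a weighted $l_1$-norm of the errors \cite{decentral}, and the equilibria of a rank-1 anti-windup scheme minimize the $l_\infty$-norm \cite{fair}. Agner and Rantzer \cite{source} extended both results to nonlinear interconnections. They point out that this is not a design method for a prescribed cost. They list scalable controllers for other costs, and the suboptimality of the existing controllers, as open directions. To our knowledge, it has not been determined which costs can be minimized in this way, or whether more elaborate controllers could do better than PI control.

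We answer these questions for absolute norms. We use the networks of \cite{source}, with the added condition that minimal inputs oversupply no agent. The controller may know the agents' time constants and the weights that convert their errors into units of the resource, and norms are taken in these units. Our contributions are the following.
\begin{itemize}
\item We find the best worst-case ratio that a time-invariant controller can guarantee at its equilibria, and all norms for which this ratio is one.
\item We give a globally convergent PI controller with one broadcast signal. It attains the optimal ratio for all symmetric norms and for all norms that can be minimized exactly. For the remaining norms it is within a factor two.
\item We find the optimal ratio without communication, and show that the decentralized controller of \cite{source} attains it for every absolute norm.
\item For $l_p$-norms with $1<p<\infty$, we show that the same limit holds asymptotically, including its constant, for algorithms that learn from $\exp(o(n^{1/p}))$ steady-state experiments.
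\end{itemize}

Several of our tools come from earlier work. Competitive ratios for control design with limited model information were studied for linear-quadratic problems in \cite{langbort,farokhi}. The view of an equilibrium as a certificate, which must be valid in every environment consistent with it, is classical in economics \cite{mount}. Our stability proof builds on the coordinates and the $l_1$ Lyapunov function of \cite{source}, and on the $l_1$ estimates of compartmental analysis \cite{sandberg}. The bound for learning algorithms uses a hidden random set, as in \cite{svitkina}.

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:example} interprets them for district heating. The proofs follow in Section~\ref{sec:proofs} and the Appendix, and Section~\ref{sec:conclusion} discusses what remains open.

\subsection{Notation}
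Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The unit vectors are $e_i$, and $\ones$ is the vector of ones. For $Q\subseteq[n]$ we write $x(Q)=\sum_{i\in Q}x_i$. Inequalities, $|x|$, $[x]_+=\max(x,0)$ and $[x]_-=\min(x,0)$ are taken element-wise. Given $\lo<\hi$, the function $\sat$ projects onto the box $\mathcal S=[\lo,\hi]$, and $\dz(u)=u-\sat(u)$. Applied to $u_i$, these functions use the bounds of agent $i$. A norm is \emph{absolute} if $\|x\|$ depends only on $|x|$, in which case $|x|\le|x'|$ implies $\|x\|\le\|x'\|$. It is \emph{symmetric} if it is also invariant under permutations.

\section{Problem Formulation}\label{sec:problem}
We describe the class of plants, and then define what it means for one controller to perform well on all of them.

\subsection{Plant Description}
The agents of \cite{source} obey $\dot{\hat x}_i=-a_i\hat x_i+b_i(\sat(u))+w_i$. Here $a_i>0$, the disturbance $w$ is constant, and $\eta^\top b$ is increasing for some weight vector $\eta>0$. We measure errors in units of the resource by setting $x_i=\eta_ia_i\hat x_i$ and $y_i=\eta_i(b_i+w_i)$. This gives
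\begin{equation}\label{eq:plant}
\dot x_i=a_i\bigl(y_i(v)-x_i\bigr),\qquad v=\sat(u).
\end{equation}
Thus $y(v)$ is the stationary error under the input $v$, and $-y_i(v)$ is the unmet demand of agent $i$.

\begin{assumption}\label{ass:y}
The map $y:\mathcal S\to\R^n$ is continuous. For all distinct $v\le v'$ in $\mathcal S$,
\begin{enumerate}[(i)]
\item $y_i(v')<y_i(v)$ whenever $v'_i=v_i$, and
\item $\ones^\top y(v')>\ones^\top y(v)$.
\end{enumerate}
In addition, (iii) $y(\lo)\le0$.
\end{assumption}

We call such a map a \emph{network}. Conditions (i) and (ii) are those of \cite{source}. Condition (iii) is our addition. It restricts attention to shortages, which may be arbitrarily large and arbitrarily distributed. An affine map is a network if it satisfies (iii) and its matrix has negative off-diagonal entries and positive column sums.

\subsection{Problem Description}
Fix an absolute norm, and let $\OPT(y)=\min_{v\in\mathcal S}\|y(v)\|$ be the best stationary cost given full knowledge of the network. A \emph{controller} is any system
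\[
\dot\zeta=\mathcal F(\zeta,x),\qquad v=\mathcal H(\zeta,x)\in\mathcal S .
\]
It may be centralized, nonlinear and of any order. It may depend on $a$, $\eta$, $\mathcal S$ and the norm, but not on $y$. It is \emph{decentralized} if it consists of $n$ separate such systems, each mapping $x_i$ to $v_i$.

\begin{definition}\label{def:ratio}
A controller \emph{guarantees the ratio} $R$ if, for every network $y$, the closed loop has an equilibrium and every equilibrium satisfies $\|x\|\le R\,\OPT(y)$.
\end{definition}

Definition~\ref{def:ratio} does not require stability, so our lower bounds apply in particular to controllers that converge to an equilibrium from every initial state. We prove stability separately. Strategies that rely on exploration from a prescribed initial state are considered in Section~\ref{sec:learning}.

\section{Considered Controllers and Main Results}\label{sec:results}
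We begin with unrestricted controllers. We then limit communication to one scalar, remove it altogether, and finally allow experiments. Throughout, networks satisfy Assumption~\ref{ass:y}.

\subsection{Centralized Control}
Define
\[
f(Q)=\max\{x(Q):\|x\|\le1\},\qquad Q\subseteq[n].
\]
This is the largest shortage that the group $Q$ can absorb at unit cost. The function $f$ is monotone and subadditive, and the maximum is attained by a non-negative vector supported on $Q$. We call $g\ge0$ a \emph{profile for agent $i$} if
\[
g(Q)\ge f(Q)\quad\text{for every }Q\text{ containing }i .
\]
The central quantity of this paper is
\begin{equation}\label{eq:rho}
\rho=\max_{i\in[n]}\ \min\bigl\{\|g\|: g\text{ is a profile for }i\bigr\}.
\end{equation}
Since $g(Q)\le f(Q)\|g\|$, every profile has norm at least one.

To interpret \eqref{eq:rho}, suppose that agent $i$ is saturated and that $x=-g$. The controller cannot tell which agents help $i$ by holding back. If they are the other members of $Q$, the optimal cost can be as low as $g(Q)/f(Q)$. A profile certifies an optimal cost of at least one, whatever $Q$ is.

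Let column $i$ of the matrix $G$ be a profile for $i$ of minimal norm. With positive gains $\kp_i$ and $\ki_i$, consider
\begin{equation}\label{eq:central}
\dot z=x+G[\dz(u)]_++[\dz(u)]_-,\qquad u_i=-\kp_ix_i-\ki_iz_i .
\end{equation}

\begin{theorem}[Optimal ratio]\label{thm:ratio}
For every absolute norm, the controller \eqref{eq:central} guarantees the ratio $\rho$. No controller guarantees a smaller ratio, even if only affine networks are considered.
\end{theorem}

We call $c\in\R_{\ge0}$ and $m\in\R^n_{\ge0}$ \emph{sharing parameters} if $c+m_i>0$ for all $i$. They define the norm
\[
\|x\|_{c,m}=\max_{\emptyset\ne Q\subseteq[n]}\frac{|x|(Q)}{c+m(Q)} .
\]
Its unit ball is $\{x:\sum_i[|x_i|-m_i]_+\le c\}$, which is the Minkowski sum of the box $[-m,m]$ and the $l_1$-ball of radius $c$.

\begin{theorem}[Exactly minimizable norms]\label{thm:exact}
An absolute norm has $\rho=1$ if and only if it equals $\|\cdot\|_{c,m}$ for some sharing parameters.
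\end{theorem}

Both theorems are proven in Section~\ref{sec:optproofs}. The two costs of \cite{source} belong to the two ends of this family, $m=0$ and $c=0$. Since every unit ball in the family is a polytope, no $l_p$-norm with $1<p<\infty$ can be minimized exactly.

\subsection{Coordinating Control}
The matrix $G$ may be dense, and we do not claim that \eqref{eq:central} is stabilizing. The next controller addresses both points. Given sharing parameters, let
\begin{subequations}\label{eq:coord}
\begin{align}
\dot z_i&=x_i+m_i\sigma+\varphi_i(u_i),\qquad u_i=-\kp_ix_i-\ki_iz_i,\\
\dot q&=\textstyle\sum_i[\varphi_i(u_i)]_+-c\sigma,\label{eq:q}\\
\sigma&=\psi(M),\qquad M=q-\textstyle\sum_i(z_i+x_i/a_i).
\end{align}
\end{subequations}
For $c>0$ we take
\[
\varphi_i(u_i)=\ka_i\dz(u_i),\qquad \psi(M)=\kc M .
\]
For $c=0$ we fix $q\equiv0$, so that $q$ is not a state, and take
\[
\varphi_i(u_i)=\ka_i[\dz(u_i)]_-,\qquad \psi(M)=\kc\Bigl[M-\textstyle\sum_i\hi_i/\ki_i\Bigr]_+ .
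\]
Equation \eqref{eq:q} then holds trivially.

Each agent runs a local PI controller with the setpoint $-m_i\sigma$. Only the scalar $\sigma$ is broadcast. If $q$ is split into local states with $\dot q_i=[\varphi_i]_+-c\sigma/n$, then $\sigma$ is computed from a single sum over the agents. We use the local tuning rule of \cite{decentral,source}, and place no upper bound on $\kc$.

\begin{assumption}\label{ass:gains}
All gains are positive, and $\kp_ia_i>\ki_i$ and $\kp_i\ka_i<1$ for all $i$.
\end{assumption}

\begin{theorem}[Global convergence]\label{thm:stab}
Let Assumptions \ref{ass:y} and \ref{ass:gains} hold. For any sharing parameters, every solution of \eqref{eq:plant}, \eqref{eq:coord} converges to an equilibrium. All equilibria are Lyapunov stable and have the same error $x^0$ and input $v^0$. If $c>0$, the equilibrium is unique and globally asymptotically stable.
\end{theorem}

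This theorem is proven in Section~\ref{sec:stabproofs}. The limit is optimal in the following sense.

\begin{theorem}[Equilibrium optimality]\label{thm:opt}
Let Assumptions \ref{ass:y} and \ref{ass:gains} hold.
\begin{enumerate}[(a)]
\item The input $v^0$ is the unique minimizer of $\|y(v)\|_{c,m}$ over $\mathcal S$.
\item For every symmetric norm, there are sharing parameters for which \eqref{eq:coord} guarantees the optimal ratio $\rho$. They are $c$ and $m=\mu\ones$, where $(c,\mu)$ attains the minimum in
\begin{equation}\label{eq:design}
\rho=\min\bigl\{\|\mu\ones+ce_1\|:\ c,\mu\ge0,\ \ c+\mu j\ge f([j])\text{ for all }j\in[n]\bigr\}.
\end{equation}
\item For every absolute norm, there are sharing parameters for which \eqref{eq:coord} guarantees the ratio $2\rho$.
\end{enumerate}
\end{theorem}

For a symmetric norm, the search for the best controller thus reduces to a convex problem in two variables. We solve it for two families of norms in the Appendix. For $1<p<\infty$, write $p'=p/(p-1)$ and $k_n=(p-1)^{1/p'}n^{1/p}$.

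\begin{proposition}\label{prop:values}
\leavevmode
\begin{enumerate}[(a)]
\item For the $l_p$-norm with $1<p<\infty$ fixed, $\rho=(1+o(1))(k_n/p)^{1/p'}$ as $n\to\infty$.
\item For the $l_2$-norm, $\rho\le\sqrt{(1+\sqrt n)/2}$, with equality when $n$ is a perfect square.
\item For the sum of the $k$ largest $|x_i|$, $\displaystyle\rho=1+\frac{(k-1)(n-k)}{k(n-1)}<2$.
\end{enumerate}
\end{proposition}

\subsection{Decentralized Control}
With $m=0$, the signal $\sigma$ does not reach the agents, and \eqref{eq:coord} reduces to the decentralized controller of \cite{source}. That controller cannot be improved for any absolute norm.

\begin{theorem}[Optimal ratio without communication]\label{thm:dec}
For every absolute norm, the smallest ratio that a decentralized controller can guarantee is $f([n])\max_i\|e_i\|$. Under Assumption~\ref{ass:gains}, it is attained by $\dot z_i=x_i+\ka_i\dz(u_i)$, $u_i=-\kp_ix_i-\ki_iz_i$.
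\end{theorem}

For the $l_p$-norm, one broadcast signal therefore reduces the ratio from $n^{1/p'}$ to the order $n^{1/(pp')}$.

\subsection{Control Based on Experiments}\label{sec:learning}
One might try to beat $\rho$ by first learning the network. An \emph{experiment} selects $v\in\mathcal S$ and observes $y(v)$ exactly. We allow adaptive, randomized experiments and unlimited computation.

\begin{theorem}[Limits of learning]\label{thm:learn}
Fix $1<p<\infty$ and $0<\delta<1$, consider the $l_p$-norm, and let $n$ be sufficiently large in terms of $p$ and $\delta$. Suppose that an algorithm makes at most $\exp(\delta^2k_n/16)$ experiments and then returns $v\in\mathcal S$. Then there is a network on which, with probability at least $1-\delta$,
\[
\|y(v)\|_p\ge(1-\delta)\,\rho\,\OPT(y).
\]
\end{theorem}

The proof, given in the Appendix, uses nonlinear networks. An affine network can be identified from $n+1$ experiments.

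\section{Motivating Example - District Heating}\label{sec:example}
In the model of \cite{source}, the temperature of building $i$ satisfies
\[
C_i\dot T_i=-\hat a_i(T_i-T_o)+\gamma_i\,\omega_i(v).
\]
Here $C_i$ is the heat capacity, $\hat a_i$ the thermal conductance, $T_o$ the outdoor temperature, $\omega_i(v)$ the water flow at the valve positions $v$, and $\gamma_i$ the heat extracted per unit of flow. Given a reference temperature $T_i^r$, we obtain \eqref{eq:plant} with
\[
a_i=\frac{\hat a_i}{C_i},\qquad x_i=\frac{\hat a_i}{\gamma_i}(T_i-T_i^r),\qquad y_i(v)=\omega_i(v)-\frac{\hat a_i}{\gamma_i}(T_i^r-T_o).
\]
At an equilibrium, $-x_i$ is the flow that building $i$ lacks. Conditions (i) and (ii) are motivated for tree networks in \cite{source}, and we adopt them as modeling assumptions. Condition (iii) says that no building overheats when all valves are closed. The controller \eqref{eq:coord} needs the parameters of each building, but nothing about the pipes, the pump or the weather.

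\subsection{Numerical Example}
Table~\ref{tab} evaluates Proposition~\ref{prop:values} and Theorem~\ref{thm:dec}. It also includes the coordinating controller of \cite{source} for identical buildings, which equalizes the errors. By Remark~\ref{rem:equal} below, its ratio is at least $\|\ones\|/\|e_1\|$.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\hline
Cost & $n$ & Decentralized & Equal errors & Optimal $\rho$ & $c/\mu$\\
\hline
$l_2$-norm & 25 & 5 & $\ge5$ & 1.73 & 5\\
5 largest errors & 25 & 5 & $\ge5$ & 1.67 & 5\\
$l_2$-norm & 10000 & 100 & $\ge100$ & 7.11 & 100\\
100 largest errors & 10000 & 100 & $\ge100$ & 1.98 & 100\\
\hline
\end{tabular}
\caption{Worst-case ratios over all networks satisfying Assumption~\ref{ass:y}. The last column gives the tuning of \eqref{eq:coord} that attains $\rho$.}
\label{tab}
\end{table}

Consider an operator of 10000 buildings who cares about the coldest one percent. Each of the two earlier controllers can miss the optimum by a factor approaching 100. The controller \eqref{eq:coord} always converges to within a factor two.

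\section{Main Proofs}\label{sec:proofs}
We first collect three properties of networks. We then prove stability, followed by the optimality results.

\subsection{Additional Nonlinearity Properties}
The first property is a one-sided version of \cite[Lemma 1]{source}.

\begin{lemma}\label{lem:group}
Let $v\ne v'$ be in $\mathcal S$ and let $Q\neq\emptyset$. If $v'\le v$ on $Q$ and $v'\ge v$ outside $Q$, then $\sum_{i\in Q}y_i(v')<\sum_{i\in Q}y_i(v)$. In particular, $y$ is injective.
\end{lemma}

\begin{proof}
Let $v''=\min(v,v')$, which equals $v'$ on $Q$ and $v$ elsewhere. If $v''\ne v$, the move from $v$ to $v''$ lowers $\ones^\top y$ by (ii) and raises every component outside $Q$ by (i). It therefore lowers the sum over $Q$. If $v''\neq v'$, the move from $v''$ to $v'$ lowers every component in $Q$ by (i). At least one of the two moves occurs. For injectivity, take $Q=\{i:v'_i<v_i\}$, after exchanging $v$ and $v'$ if this set is empty.
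\end{proof}

Let $G$ be a non-negative matrix with positive diagonal. We call $(v,s)\in\mathcal S\times\R^n_{\ge0}$ \emph{$G$-balanced} if the residual $r=y(v)+Gs$ is non-negative and, for all $j$,
\[
s_j>0\ \Rightarrow\ v_j=\hi_j,\qquad r_j>0\ \Rightarrow\ v_j=\lo_j .
\]
Every zero $u$ of
\[
\Phi(u)=y(\sat(u))+G[\dz(u)]_++[\dz(u)]_-
\]
gives a balanced pair, namely $v=\sat(u)$ and $s=[\dz(u)]_+$.

\begin{lemma}\label{lem:balanced}
The map $\Phi$ has a zero. If each column $g^j$ of $G$ is a profile for $j$, and $R=\max_j\|g^j\|$, then every $G$-balanced pair satisfies
\[
\|y(v)\|\le R\,\ones^\top s,\qquad \|y(v')\|>\ones^\top s\quad\text{for all }v'\in\mathcal S\setminus\{v\}.
\]
In particular, $\|y(v)\|\le R\,\OPT(y)$.
\end{lemma}

\begin{proof}
Let $Y=\max_v\|y(v)\|_\infty$, $L_1=Y/\min_jG_{jj}$ and $L_2=Y+L_1\|G\ones\|_\infty$. On the box $[\lo-L_2\ones,\hi+L_1\ones]$, we have $\Phi_j\ge0$ on the upper face in direction $j$ and $\Phi_j\le0$ on the lower face. A continuous map with these signs has a zero, by the Poincar\'e--Miranda form of Brouwer's theorem.

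Let $(v,s)$ be balanced and put $x=y(v)$. If $r_j=0$, then $x_j=-(Gs)_j\le0$. If $r_j>0$, then $v_j=\lo_j$, and $x_j\le y_j(\lo)\le0$ by (i) and (iii). Hence $|x|=Gs-r\le Gs$, which gives the first inequality.

If $s=0$, then $x=0$, and the second inequality follows from injectivity. Otherwise, consider the non-empty set
\[
Q=\{j:s_j>0\}\cup\{j:v'_j<v_j\}.
\]
We have $v'\le v$ on $Q$ and $v'\ge v$ outside $Q$. Moreover, $v_j>\lo_j$ on $Q$, so $r$ vanishes there. Lemma~\ref{lem:group} and the profile inequalities give
\[
f(Q)\|y(v')\|\ge-\sum_{i\in Q}y_i(v')>-x(Q)=\sum_js_j\,g^j(Q)\ge f(Q)\,\ones^\top s .
\]
The last claim follows from the two inequalities if $v$ is not optimal, and from $R\ge1$ if it is.
\end{proof}

The third property describes what a single operating point leaves undetermined. In all lower bounds we reparameterize the inputs so that $\mathcal S=[0,1]^n$. We use the matrix $E=(n+1)I-\ones\ones^\top$, whose off-diagonal entries are $-1$ and whose row and column sums are $1$.

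\begin{lemma}\label{lem:hide}
Let $x\in\R^n$, $v\in(0,1]^n$ and $i\in Q\subseteq[n]$, and put $d=[-x]_+$. Suppose that $x_j\ge0$ for every $j\ne i$ with $v_j=1$. Then for every $\varepsilon>0$ there is an affine network with
\[
y(v)=x,\qquad \OPT(y)\le d(Q)/f(Q)+\varepsilon .
\]
\end{lemma}

\begin{proof}
Choose $h\ge0$ supported on $Q$ with $h(Q)=[-x(Q)]_+$ and $\|h\|=h(Q)/f(Q)$. Note that $h(Q)\le d(Q)$. Define a matrix $B_0$ by its columns:
\[
B_0e_i=\frac n{v_i}e_i,\qquad B_0e_j=e_j-e_i\ \ (j\in Q\setminus\{i\}),\qquad B_0e_j=e_j\ \ (j\notin Q).
\]
Then $B_0v>0$. The equation $B_0\theta=x+h$ is solved by
\[
\theta_i=\frac{v_i}{n}\bigl(x(Q)+h(Q)\bigr)\ge0,\qquad \theta_j=x_j+h_j\quad(j\ne i).
\]
In particular, $\theta_j\ge0$ whenever $v_j=1$.

Take $\kappa>0$ so small that $B=B_0+\kappa E$ satisfies $Bv>0$ and that $\kappa\|E\theta\|\le\varepsilon$. The matrix $B$ has negative off-diagonal entries and positive column sums. Set $y(v')=x+KB(v'-v)$. For large $K$ we have $y(0)\le0$, so $y$ is a network, and also $v-\theta/K\in\mathcal S$. At this input the error is $x-B\theta=-h-\kappa E\theta$, whose norm is at most $d(Q)/f(Q)+\varepsilon$.
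\end{proof}

\begin{remark}\label{rem:equal}
For identical agents, the coordinating controller of \cite{source} is at rest at $x=-\ones$, $v=(1,\frac12,\dots,\frac12)$, for a suitable $u_1>1$. Lemma~\ref{lem:hide} with $Q=\{1\}$ and $f(Q)=1/\|e_1\|$ shows that its ratio is at least $\|\ones\|/\|e_1\|$.
\end{remark}

\subsection{Stability Proofs}\label{sec:stabproofs}
By Assumption~\ref{ass:gains}, the number $\lambda_i=1-\ki_i/(a_i\kp_i)$ lies in $(0,1)$, and $u_i-\kp_i\varphi_i(u_i)$ is strictly increasing in $u_i$. We change coordinates from $(x,z)$ to
\[
\alpha_i=-\lambda_iz_i,\qquad \beta_i=\frac{u_i}{a_i\kp_i}.
\]
They satisfy
\begin{equation}\label{eq:mass}
\alpha_i+\beta_i=-z_i-\frac{x_i}{a_i}=\frac{u_i+\lambda_i\kp_ix_i}{\ki_i}.
\end{equation}
With $\xi=(\alpha,\beta,q)$ we therefore have $M=\ones^\top\xi$. The closed loop becomes
\begin{equation}\label{eq:comp}
\begin{aligned}
\dot\alpha_i&=F_i-\lambda_im_i\sigma,\\
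\dot\beta_i&=-F_i-y_i(v)-\varphi_i-(1-\lambda_i)m_i\sigma,\\
\dot q&=\textstyle\sum_i[\varphi_i]_+-c\sigma,
\end{aligned}
\end{equation}
where
\[
F_i=-\lambda_i(x_i+\varphi_i)=\frac{\lambda_i}{\kp_i}\bigl(u_i-\kp_i\varphi_i(u_i)\bigr)-\frac{\ki_i}{\kp_i}\alpha_i .
\]
The function $F_i$ is strictly increasing in $\beta_i$ and strictly decreasing in $\alpha_i$. The signal $\sigma$ enters \eqref{eq:comp} as $-\nu\sigma$, where $\nu\ge0$ has the entries $\lambda_im_i$, $(1-\lambda_i)m_i$ and $c$.

\begin{lemma}\label{lem:eq}
Let $G=cI+m\ones^\top$. The closed loop \eqref{eq:plant}, \eqref{eq:coord} has an equilibrium. At every equilibrium there is an $s$ such that $(v,s)$ is $G$-balanced.
\end{lemma}

\begin{proof}
The equilibrium equations are
\begin{equation}\label{eq:eqs}
x=y(v),\qquad x+m\sigma+\varphi=0,\qquad \ones^\top[\varphi]_+=c\sigma,\qquad \sigma=\psi(M).
\end{equation}
When $c=0$ we will use the implication
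\begin{equation}\label{eq:off}
u\le\hi\ \text{ and }\ x\le-\varphi\quad\Longrightarrow\quad\psi(M)=0 .
\end{equation}
It holds because $\varphi\le0$, so that \eqref{eq:mass} gives $\ki_i(\alpha_i+\beta_i)\le u_i-\kp_i\varphi_i(u_i)\le\hi_i$.

Consider an equilibrium. If $c>0$, take $s=[\varphi]_+/c$. If $c=0$ and $\sigma=0$, take $s=0$. If $c=0$ and $\sigma>0$, then $u_j>\hi_j$ for some $j$ by \eqref{eq:off}, and we take $s=\sigma e_j$. In each case $Gs=[\varphi]_++m\sigma$. Thus $r=-[\varphi]_-$, and $(v,s)$ is balanced.

For existence, take a balanced pair $(v,s)$ from Lemma~\ref{lem:balanced}. Set $x=y(v)$ and choose $z$ so that $u_j=v_j+(cs_j-r_j)/\ka_j$. Then $\sat(u)=v$, $\varphi=cs-r$ and $[\varphi]_+=cs$. The first three equations in \eqref{eq:eqs} hold with $\sigma=\ones^\top s$, and it remains to arrange that $\psi(M)=\ones^\top s$. If $c>0$, this is done by choosing $q$. If $c=0$, then $\psi(M)=0$ by \eqref{eq:off}, which settles the case $s=0$. Otherwise, pick $j$ with $s_j>0$ and decrease $z_j$. This raises $u_j$ above $\hi_j$ and leaves $x$, $v$ and $\varphi$ unchanged, while $\psi(M)$ passes through all positive values.
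\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Solutions exist locally, since the vector field is continuous. Consider two solutions, and let a tilde denote the difference between their signals. Write $\tilde\varphi_i^\pm$ for the difference between their values of $[\varphi_i]_\pm$. Define the norm
\[
V=\tfrac12\bigl(\|\tilde\xi\|_1+|\ones^\top\tilde\xi|\bigr)=\max\bigl\{\ones^\top[\tilde\xi]_+,\ \ones^\top[-\tilde\xi]_+\bigr\}.
\]
The function $V$ and all entries of $[\pm\tilde\xi]_+$ are locally Lipschitz in time. Hence they are all differentiable at almost every time, and we fix such a time.

\emph{Step 1: $\dot V\le0$.} After exchanging the solutions if necessary, we have $\tilde M\ge0$, and hence $\tilde\sigma\ge0$ and $V=\ones^\top[\tilde\xi]_+$. Let $P$ be the set of positive coordinates of $\tilde\xi$. A non-negative function has zero derivative at any zero where it is differentiable. Applying this to $V-\ones^\top[\tilde\xi]_+$ and to the entries of $[\tilde\xi]_+$ outside $P$ gives $\dot V=\sum_{k\in P}\dot{\tilde\xi}_k$.

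Let $Q=\{i:\tilde\beta_i>0\}$, and let $\chi$ be the indicator function of $(0,\infty)$. By \eqref{eq:comp},
\begin{subequations}
\begin{align}
-\dot V={}&\textstyle\sum_i\bigl(\chi(\tilde\beta_i)-\chi(\tilde\alpha_i)\bigr)\tilde F_i\label{t1}\\
&+\textstyle\sum_{i\in Q}\tilde y_i\label{t2}\\
&+\textstyle\sum_{i\in Q}\tilde\varphi_i^-+\sum_i\bigl(\chi(\tilde\beta_i)-\chi(\tilde q)\bigr)\tilde\varphi_i^+\label{t3}\\
&+\textstyle\tilde\sigma\sum_{k\in P}\nu_k .\label{t4}
\end{align}
\end{subequations}
By the monotonicity of $F_i$, a summand in \eqref{t1} is positive if $\chi(\tilde\beta_i)\ne\chi(\tilde\alpha_i)$, and it is zero otherwise. By Lemma~\ref{lem:group}, the term \eqref{t2} is positive unless $Q=\emptyset$ or $\tilde v=0$, in which case it is zero. Every summand in \eqref{t3} is non-negative, because $\tilde\varphi_i^\pm\ge0$ on $Q$ and $\tilde\varphi_i^\pm\le0$ outside $Q$. The term \eqref{t4} is also non-negative. Thus $\dot V\le0$.

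\emph{Step 2: the case of equality.} Suppose that $V>0$ and $\dot V=0$. Then $P\ne\emptyset$ and all the terms above vanish. By \eqref{t1}, we have $\tilde\alpha_i>0$ exactly when $i\in Q$.

If $c=0$, then $\tilde q=0$, so $Q\ne\emptyset$. Since $m>0$, the terms \eqref{t2} and \eqref{t4} give
\begin{equation}\label{eq:frozen}
\tilde v=0,\qquad\tilde\sigma=0 .
\end{equation}

If $c>0$, we claim that $\tilde q>0$. When $Q=\emptyset$, this follows from $P\neq\emptyset$. Otherwise $\tilde v=0$, and any $i\in Q$ has $\tilde\varphi_i^-+\tilde\varphi_i^+=\ka_i\tilde u_i>0$. Since \eqref{t3} vanishes, we get $\tilde\varphi_i^-=0$ and then $\chi(\tilde q)=1$, which proves the claim. Now \eqref{t4} gives $\tilde\sigma=0$, so $\tilde M=0$. The same argument therefore applies with the solutions exchanged, and it gives $\tilde q<0$. This is a contradiction. Hence, for $c>0$, we have $\dot V<0$ at almost every time at which $V>0$.

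\emph{Step 3: convergence.} By Step 1, solutions are unique forward in time and depend continuously on their initial states, and every equilibrium is Lyapunov stable. Fix an equilibrium $\xi^0$, which exists by Lemma~\ref{lem:eq}. Comparison with $\xi^0$ shows that every solution is bounded and exists for all $t\ge0$. Its limit set $\Omega$ is non-empty and compact. Through each point of $\Omega$ passes a solution that stays in $\Omega$ for all $t\in\R$, and the distance $V$ to $\xi^0$ is constant on $\Omega$. If this constant is zero, the solution converges to $\xi^0$. By Step 2 this is always so when $c>0$.

Suppose that $c=0$ and that the constant is positive. Along a solution in $\Omega$, \eqref{eq:frozen} holds almost everywhere, and so everywhere by continuity. Then $\dot{\tilde x}_i=-a_i\tilde x_i$, and boundedness on $\R$ forces $\tilde x=0$. It follows that $\dot{\tilde u}_i=-\ki_i\tilde\varphi_i$. If $v_i^0>\lo_i$, the right-hand side is zero. If $v^0_i=\lo_i$, it equals $-\ki_i\ka_i\tilde u_i$, and boundedness forces $\tilde u_i=0$. Thus $\Omega$ consists of equilibria. The distance from the original solution to any one of them is non-increasing and has zero as a limit point, so the solution converges.

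Finally, Step 2 applied to two distinct equilibria shows that $c=0$ and that they have the same $v$, and hence the same $x$.
\end{proof}

\subsection{Optimality Proofs}\label{sec:optproofs}
Call $(x,v)$ a \emph{rest pair} of a controller if $\mathcal F(\zeta,x)=0$ and $\mathcal H(\zeta,x)=v$ for some $\zeta$. A rest pair gives a closed-loop equilibrium for \emph{every} network with $y(v)=x$.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The diagonal of $G$ is positive, since $G_{ii}\ge f(\{i\})$. The equilibria of \eqref{eq:plant}, \eqref{eq:central} correspond to the zeros of $\Phi$. Lemma~\ref{lem:balanced} therefore shows that \eqref{eq:central} guarantees $\rho$.

Conversely, let a controller guarantee $R$ on all affine networks. Fix $i$, choose $K$ with $K\min_j\|e_j\|>Rn\|e_i\|$, and consider the network
\[
y(v)=-ne_i-(KI+E)(\ones-v).
\]
For every $v\in[0,1]^n$ it has the following properties:
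\begin{itemize}
\item $y_i(v)\le-1$;
\item $y_j(v)\ge0$ if $j\ne i$ and $v_j=1$;
\item $y_j(v)<-K$ if $v_j=0$.
\end{itemize}
Moreover, $\OPT(y)\le\|y(\ones)\|=n\|e_i\|$. Let $(x,v)$ come from an equilibrium. By the third property and the choice of $K$, we have $v>0$. Hence $(x,v)$ is a rest pair that satisfies the hypotheses of Lemma~\ref{lem:hide}, and $d=[-x]_+$ is non-zero.

This pair is also an equilibrium for each network supplied by that lemma. Letting $\varepsilon\to0$, we obtain
\[
\|d\|\le\|x\|\le R\,\frac{d(Q)}{f(Q)}\qquad\text{for every }Q\ni i .
\]
Thus $Rd/\|d\|$ is a profile for $i$, and its norm is $R$. Since $i$ was arbitrary, $\rho\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the norm $\|\cdot\|_{c,m}$ we have $f(Q)\le c+m(Q)$. Hence $m+ce_i$ is a profile for $i$. It lies in the unit ball, so $\rho=1$.

Conversely, suppose that each $i$ has a profile $g^i$ of norm one. Then $g^i(Q)=f(Q)$ for all $Q\ni i$. Define
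\[
m_j=f([n])-f([n]\setminus\{j\})\ge0,\qquad c=f([n])-m([n]).
\]
Taking $Q=[n]$ and $Q=[n]\setminus\{j\}$ gives $g^i_j=m_j$ for $j\ne i$, and then $g^i=m+ce_i$. In particular, $c+m_j=f(\{j\})>0$. For $j\ne i$ we also have $m_j=g^i_j\le f(\{j\})$, so $c\ge0$. Thus $(c,m)$ are sharing parameters, and $f(Q)=c+m(Q)$ for all non-empty $Q$.

By the definition of $f$, this gives $\|x\|_{c,m}\le\|x\|$. For the reverse inequality, let $\|x\|_{c,m}\le1$. Then $|x|\le m+c\pi=\sum_i\pi_ig^i$ for some probability vector $\pi$, and therefore $\|x\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The columns of $cI+m\ones^\top$ are $m+ce_j$. They are profiles whenever
\begin{equation}\label{eq:major}
c+m(Q)\ge f(Q)\quad\text{for all }Q\ne\emptyset .
\end{equation}
In that case Lemmas \ref{lem:balanced} and \ref{lem:eq} show that \eqref{eq:coord} guarantees the ratio $\max_j\|m+ce_j\|$.

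(a) For the norm $\|\cdot\|_{c,m}$, condition \eqref{eq:major} holds and the columns have norm one. Lemma~\ref{lem:balanced} gives $\|y(v^0)\|_{c,m}\le\ones^\top s<\|y(v')\|_{c,m}$ for every $v'\ne v^0$.

(b) Every feasible point of \eqref{eq:design} satisfies \eqref{eq:major} with $m=\mu\ones$. The minimum in \eqref{eq:design} is therefore at least $\rho$, and it is guaranteed by \eqref{eq:coord}. For the opposite inequality, take a profile for agent $1$ of norm $\rho$ and average it over all permutations that fix $1$. By convexity, the result is a profile $(\gamma,\mu,\dots,\mu)$ of norm at most $\rho$. If $\mu>\gamma$, replace $\mu$ by $\gamma$. This does not increase the norm, and the vector remains a profile because $f(Q)\le|Q|f(\{1\})\le|Q|\gamma$. Now $(c,\mu)$ with $c=\gamma-\mu$ is feasible in \eqref{eq:design} and has value at most $\rho$.

(c) Choose $i$ to maximize $\|e_i\|$, and let $g$ be a profile for $i$ with $\|g\|\le\rho$. Set $c=g_i>0$ and $m=g-ce_i$. Then $c+m(Q)=g(Q\cup\{i\})\ge f(Q\cup\{i\})\ge f(Q)$, so \eqref{eq:major} holds. Finally, $\|m+ce_j\|\le\|m\|+c\|e_i\|\le2\|g\|$ for every $j$.
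\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
The parameters $m=0$, $c=f([n])$ satisfy \eqref{eq:major}. The equilibria of the decentralized loop are exactly the $(x,z)$-parts of the equilibria of \eqref{eq:plant}, \eqref{eq:coord}, since $q$ can always be chosen to make \eqref{eq:q} vanish. This proves the upper bound.

Let a decentralized controller guarantee $R$. The network $y(v)=E(v-\frac12\ones)$ has $\OPT(y)=0$, so its equilibria have $x=0$ and $v=\frac12\ones$. Hence $(0,\frac12)$ is a rest pair of every local controller. By the proof of Theorem~\ref{thm:ratio}, controller $i$ also has a rest pair $(x_i,v_i)$ with $x_i\le-1$ and $v_i>0$. Combining it with $(0,\frac12)$ for all other agents gives a rest pair of the whole controller. Lemma~\ref{lem:hide} with $Q=[n]$ then yields $|x_i|\,\|e_i\|\le R|x_i|/f([n])$, and $i$ was arbitrary.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
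For the networks of Assumption~\ref{ass:y}, we determined the best equilibrium guarantee available without a model of the interconnection, for every absolute norm. The two costs previously known to be minimizable are the ends of one family, and no absolute norm outside that family can be minimized exactly. For symmetric norms of the unmet demand, a globally convergent PI controller with one broadcast signal has the best possible worst-case ratio.

Some questions remain. For general non-symmetric norms we attain $\rho$ only at the level of equilibria, and our globally convergent controller guarantees $2\rho$. Unlike the controllers of \cite{source}, the coordinating signal in \eqref{eq:coord} uses the weights $\eta$, and we have not analyzed errors in $\eta$ or $a$. Theorem~\ref{thm:stab} concerns this new signal and makes no claim about the stability conjecture of \cite{fair}. Convergence rates, higher-order agents and the gain from partial knowledge of the network topology are also open.

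\section*{Appendix: Remaining Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
We use \eqref{eq:design} and write $g=\mu\ones+ce_1$.

(a) Here $f([j])=j^{1/p'}$. For any feasible $(c,\mu)$ and any $k\in[n]$,
\[
k^{1/p'}\le c+\mu k=g_1+\frac{k-1}{n-1}\sum_{j\ge2}g_j .
\]
H\"older's inequality gives
\begin{equation}\label{eq:lower}
\rho^{p'}\ge\frac{k}{1+(k-1)^{p'}(n-1)^{1-p'}} .
\end{equation}
For $k=\lceil k_n\rceil$ the denominator tends to $p$, which proves the lower bound.

For the upper bound, take the tangent to the concave function $j\mapsto j^{1/p'}$ at $k_n$, that is, $c=k_n^{1/p'}/p$ and $\mu=k_n^{-1/p}/p'$. This point is feasible, $\mu/c\to0$, and $n\mu^p=(p-1)c^p$. Hence
\[
\|g\|_p^p=(c+\mu)^p+(n-1)\mu^p=(1+o(1))\,p\,c^p=(1+o(1))(k_n/p)^{p-1}.
\]

(b) For $p=2$ the same tangent has $c=n^{1/4}/2$ and $\mu=n^{-1/4}/2$. Thus $\|g\|_2^2=c^2+2c\mu+n\mu^2=(1+\sqrt n)/2$. If $k=\sqrt n$ is an integer, the right-hand side of \eqref{eq:lower} has this same value.

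(c) Here $f([j])=\max(1,j/k)$, and
\[
\|g\|=c+k\mu=\frac{n-k}{n-1}(c+\mu)+\frac{k-1}{n-1}(c+n\mu).
\]
The constraints $c+\mu\ge1$ and $c+n\mu\ge n/k$ give the stated value as a lower bound. Both are tight for $\mu=(n-k)/(k(n-1))$ and $c=1-\mu$. The other constraints then hold because $\max(1,j/k)$ is convex in $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $N=n-1$, $k=\lceil k_n\rceil$, $\varepsilon=\delta/2$ and $\tau=\ones-v$. For large $n$ we have $2\le k\le N/2$. For each set $W\subseteq[N]$ of size $k$, define
\[
h_0(\tau)=\frac kN\sum_{j\le N}\tau_j,\qquad
h_W(\tau)=\max\Bigl\{h_0(\tau),\ \sum_{j\in W}\min\Bigl(\tau_j,\frac{1+\varepsilon}k\Bigr)-\varepsilon\Bigr\}.
\]
Each of these functions takes values in $[0,n]$, is independent of $\tau_n$, and is non-decreasing and $1$-Lipschitz in every coordinate. For any one of them, $h$, set
\[
\hat y_j=-\tau_j\quad(j\le N),\qquad \hat y_n=-1-n\tau_n+h(\tau),\qquad y=\hat y-n^{-5}E\tau .
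\]
As a function of $v$, the map $\hat y$ satisfies Assumption~\ref{ass:y} with non-strict inequalities. The last term makes them strict, so $y$ is a network. That term has $l_p$-norm at most $2n^{-3}$. We denote the resulting networks by $y^0$ and $y^W$.

For $h=h_0$, every input satisfies $\hat y_n+\frac kN\sum_{j\le N}\hat y_j\le-1$. H\"older's inequality gives, uniformly in $v$,
\begin{equation}\label{eq:null}
\|y^0(v)\|_p\ge\bigl(1+k^{p'}N^{1-p'}\bigr)^{-1/p'}-2n^{-3}=(1+o(1))\,p^{-1/p'} .
\end{equation}
For $h=h_W$, take $\tau_j=(1+\varepsilon)/k$ on $W$ and $\tau_j=0$ elsewhere. Then $h_0(\tau)\le1$, so $h_W(\tau)=1$ and $\hat y_n=0$. Therefore
\begin{equation}\label{eq:planted}
\OPT(y^W)\le(1+\varepsilon+o(1))\,k^{-1/p'} .
\end{equation}

Now choose $W$ uniformly at random. We use Hoeffding's inequality for sampling without replacement \cite[Theorems 2 and 4]{hoeffding}. It states that the sum of $k$ samples from a finite population in $[0,L]$ exceeds its mean by more than $\varepsilon$ with probability at most $\exp(-2\varepsilon^2/(kL^2))$. For fixed $\tau$, the sum over $W$ in the definition of $h_W$ has mean at most $h_0(\tau)$, and we may take $L=2/k$. Hence
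\[
\Pr\bigl[h_W(\tau)\ne h_0(\tau)\bigr]\le\exp(-\delta^2k/8).
\]

Fix the internal randomness of the algorithm and run it on $y^0$. Its experiments and its output form a list of at most $2\exp(\delta^2k_n/16)$ inputs, which does not depend on $W$. By a union bound, $y^W$ and $y^0$ agree on the whole list except with probability at most $2\exp(-\delta^2k_n/16)$, which is below $\delta$ for large $n$. When they agree, the algorithm runs identically on $y^W$, and its output satisfies $y^W(v)=y^0(v)$. By \eqref{eq:null}, \eqref{eq:planted} and Proposition~\ref{prop:values}(a), for large $n$ we then have
\[
\|y^W(v)\|_p\ge\frac{1+o(1)}{1+\delta/2}\Bigl(\frac kp\Bigr)^{1/p'}\OPT(y^W)\ge(1-\delta)\,\rho\,\OPT(y^W).
\]
This event has probability at least $1-\delta$ over $W$ and the internal randomness together. It therefore has probability at least $1-\delta$ for some fixed $W$.
\end{proof}

\end{document}
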